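\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\renewcommand{\P}{\mathds{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\size}[1]{\langle #1\rangle}
\newcommand{\ton}{\tau_{\mathrm{on}}}
\newcommand{\toff}{\tau_{\mathrm{off}}}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{\underline{#1:}}\ }{\qed\par\medskip}

\title{Heavy traffic exponents for Queue-based CSMA on complete multipartite graphs, lingering and the golden ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Queue-based CSMA on a complete multipartite interference graph, with arrival rates $(1-\eps)\lambda^*$ for a positive vector $\lambda^*$ on the boundary of the capacity region. For polynomial rates with any exponent $a>0$, possibly different in each part, we determine the mean stationary backlog up to constant factors as $\eps\to0$. On the square with equal loads on opposite nodes, it is of order $\eps^{-1/a}$ for $a\leqslant1/\varphi$, $\eps^{-1-a}$ for $1/\varphi\leqslant a\leqslant1$ and $\eps^{-2}$ for $a\geqslant1$, where $\varphi$ is the golden ratio. We also optimize over all fugacities that are nondecreasing in the local queue length and do not depend on $\eps$. The best exponent is $1$, $\varphi$ or $2$, according to whether the largest number of most loaded nodes in a part is one, two, or at least three. The proofs do not require a separation of time scales.
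\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper determines how fast the stationary backlog of Queue-based CSMA (QB-CSMA) with polynomial rates grows in heavy traffic when the interference graph is complete multipartite. The model is the one studied by Castiel \cite{Cas}. Every node of a graph holds a queue, neighbours cannot transmit together, and a node with $q$ jobs gives up the channel at a rate of order $q^{-a}$. A small $a$ wastes capacity through frequent back-offs. A large $a$ wastes it because a node keeps the channel after the nodes transmitting with it have run out of work. We compute the order of both losses for every $a>0$. On the square with equal loads on opposite nodes they balance when $1/a=1+a$. The backlog at load $1-\eps$ is then of order $\eps^{-\varphi}$, with $\varphi=(1+\sqrt5)/2$. We also prove that, on this network, no monotone rule chosen independently of $\eps$ has a backlog of smaller order.

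\subsection{Motivation and context}

The Max-Weight algorithm \cite{TE} is stable throughout the interior of the capacity region, and its mean backlog is $O(1/\eps)$, see for instance \cite{ES}. It needs a central controller. QB-CSMA was proposed in \cite{RSS,SS} as a distributed substitute, with the same stability region when the fugacities grow slowly enough with the queue lengths. Slow growth is paid for in delay, while fast growth can destroy stability on some graphs \cite{GBW}. One would therefore like to know how aggressive the nodes should be, and what delay the best choice achieves.

\subsubsection{Polynomial rates in heavy traffic}

For a close variant of the model, Bouman, Borst and van Leeuwaarden \cite{BBL} showed that back-offs alone force a backlog of order at least $\eps^{-1/a}$. On a complete graph with $a<1/2$, Castiel, Borst, Miclo, Simatos and Whiting \cite{CBMSW} obtained a deterministic process-level limit on this scale. Their Section 8.4 raises the cases of the square and of the three-node line, and notes that their method breaks down when one node of the square has a lighter load.

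Castiel \cite{Cas} proves fluid limits for small $a$, on general graphs until a queue empties and on complete graphs for all times. His conclusion turns to complete multipartite graphs and makes three suggestions. The exponent could vary from node to node. On the square, equal loads on opposite nodes could be viewed as a worst case. For such loads and small $a$, the delay could scale like $\eps^{-1/(2a)}$. Theorem \ref{thm:main} covers all these networks in steady state, with an exponent that may vary between parts. It shows that the last order is in fact $\eps^{-1/a}$, and that equal loads are not the worst case when $a<1$.

\subsubsection{Lingering}

The closest earlier work is that of Simatos, Bouman and Borst \cite{SBB}, who discovered the second source of waste and named it \emph{lingering}. They study a slotted model with two symmetric groups of queues. They prove a backlog exponent of $2$ when only empty queues release the channel, which corresponds to $a=\infty$. They support the same exponent for $a>1$ by partial proofs and simulations, argue heuristically that $1/a$ is right for small $a$, and leave open the existence and value of the exponent for $a\leqslant1$. We answer the corresponding question for QB-CSMA. The answer depends on the size of the groups: the exponent is $\max(1/a,2)$ for groups of three or more, but it drops below $2$ for groups of two.

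\subsubsection{Stochastic averaging and drift arguments}

The method of \cite{CBMSW,Cas} replaces the schedule by its instantaneous equilibrium. This requires large queues and a schedule that moves faster than they do. At the optimal exponent on the square, one side holds the channel for a time comparable to the backlog, so a different approach is needed. Our upper bound comes from a Lyapunov function, in the tradition of \cite{MT,ES}. Our lower bounds start from the balance between activations and deactivations used in \cite[Lemma 3.1]{BBL}. The main new ingredient, in both directions, is that the difference between two equally loaded bottleneck queues of a part matters on the scale $1/\eps$, whatever the value of $a$.

\subsection{Organization of the paper}

The model is defined next. Section \ref{sec:results} contains the theorems, a heuristic and some preliminary estimates. The upper bound is proved in Section \ref{sec:upper}. Section \ref{sec:lower} derives the lower bounds from an estimate on holding times, which is established in Section \ref{sec:hold}. Appendix \ref{app} deals with the nodes that are not bottlenecks.

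\subsection{Notations and model description}\label{sec:model}

Let $G=(V,E)$ be a simple graph with $n$ nodes. A schedule is a stable set of $G$, identified with a vector $\sigma\in\{0,1\}^V$, and $\zero$ is the empty schedule. For $q\in\mathds{N}^V$ we write $s(q)=\sum_vq_v$ and $\size q=1+s(q)$. The unit vectors are denoted $e^v$.

A \emph{rule} is a family of nonincreasing functions $\Psi_v:\mathds{N}\to(0,1)$, $v\in V$. Equivalently, the fugacity $(1-\Psi_v)/\Psi_v$ is an arbitrary positive nondecreasing function of the local queue length. Given a rule and arrival rates $\lambda_v\leqslant1$, the Markov process $(Q,\sigma)$ has the transitions
\[
\begin{array}{ll}
q\to q+e^v&\text{at rate }\lambda_v,\\
q\to q-e^v&\text{at rate }\bar\sigma_v:=\sigma_v\ind_{q_v>0},\\
\sigma\to\sigma-e^v&\text{at rate }\sigma_v\Psi_v(q_v),\\
\sigma\to\sigma+e^v&\text{at rate }1-\Psi_v(q_v),\text{ if $v$ and all its neighbours are inactive.}
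\end{array}
\]
Its generator is $L=L_{\mathrm s}+L_{\mathrm f}$, where $L_{\mathrm s}$ moves $q$ and $L_{\mathrm f}$ moves $\sigma$. The total jump rate is at most $3n$. We fix the rule and a vector $\lambda^*$, and take
\[
\lambda=(1-\eps)\lambda^*,\qquad 0<\eps\leqslant1/2.
\]
If the process is positive recurrent, $\P$ and $\E$ refer to its stationary version and
\[
N(\eps):=\E[s(Q)].
\]
Otherwise $N(\eps):=\infty$. By Little's law the mean delay is $N(\eps)/s(\lambda)$. We write $\P_{q,\sigma}$ and $\E_{q,\sigma}$ for the process started from $(q,\sigma)$.

Except in Theorem \ref{thm:any} and its proof, $G$ is \emph{complete multipartite}: $V$ is split into $K\geqslant2$ parts $V_1,\dots,V_K$, and two nodes are neighbours exactly when they lie in different parts. We then assume that $\lambda^*$ is a positive point of the boundary of the capacity region:
\begin{equation}\label{eq:critical}
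\lambda^*_v>0\ \text{ for all }v,\qquad\sum_{k=1}^K\max_{v\in V_k}\lambda^*_v=1.
\end{equation}
Let $\rho_k=\max_{v\in V_k}\lambda_v$, so that $\sum_k\rho_k=1-\eps$. The nodes of
\[
B_k:=\{v\in V_k:\lambda_v=\rho_k\}
\]
are the \emph{bottlenecks} of part $k$, and $m_k:=|B_k|$. The other nodes are \emph{light}. We will use
\[
U_k:=\ind_{\sigma\subset V_k},\qquad x_k:=\min_{v\in B_k}q_v,\qquad y_k:=\max_{v\in B_k}q_v,\qquad\tau:=\inf\{t\geqslant0:\sigma(t)=\zero\}.
\]
Thus $U_k=1$ when part $k$ is not blocked, which includes the case $\sigma=\zero$. The channel cannot pass from one part to another before time $\tau$.

The \emph{polynomial rule} with exponents $a_1,\dots,a_K>0$ is
\[
\Psi_v(z)=\frac1{1+(1+z)^{a_k}},\qquad v\in V_k.
\]
With $a_k=a$ for all $k$, it is the rule of \cite{CBMSW,Cas}.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $G$, $\lambda^*$ and the rule, but never on $\eps$ or on the state. Inside an expectation or a time integral, functions of $(q,\sigma)$ are evaluated along the process.

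\section{Main results and heuristic}\label{sec:results}

\subsection{Scaling exponents}

For an integer $m\geqslant1$ and $a>0$, let
\[
\theta(m,a):=\max\Big\{\min\big(m,1/a\big),\ \min\big(1+(m-1)a,\,2\big)\Big\}.
\]
Note that $\theta(1,a)=1$, and that $\theta(m,a)>1$ for $m\geqslant2$. For a polynomial rule, set
\begin{equation}\label{eq:alpha}
\theta^*:=\max_k\theta(m_k,a_k),\qquad\gamma_k:=\min(1,m_ka_k),\qquad\gamma:=\min_k\gamma_k,\qquad\alpha:=\frac{\theta^*}{\gamma}.
\end{equation}
We also write $T:=\eps^{-\theta^*}$, so that $\eps T\geqslant1$ and $T^{1/\gamma}=\eps^{-\alpha}$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume the following:
\begin{itemize}
\item $G$ is complete multipartite and $\lambda^*$ satisfies \eqref{eq:critical};
\item the rule is polynomial, with arbitrary exponents $a_1,\dots,a_K>0$.
\end{itemize}
Then for all small enough $\eps$ the process is positive recurrent and
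\[
c\,\eps^{-\alpha}\leqslant N(\eps)\leqslant C\,\eps^{-\alpha},
\]
with $\alpha$ given by \eqref{eq:alpha}. Moreover $\P\big(s(Q)\geqslant c\,\eps^{-\alpha}\big)\geqslant c$.
\end{theorem}

When all parts use the same exponent $a$, the values of $\alpha$ in the main examples are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
&$a\leqslant\frac12$&$\frac12\leqslant a\leqslant\frac1\varphi$&$\frac1\varphi\leqslant a\leqslant1$&$a\geqslant1$\\\hline
all $m_k=1$&$1/a$&$1/a$&$1/a$&$1$\\
all $m_k=2$&$1/a$&$1/a$&$1+a$&$2$\\
all $m_k=m\geqslant3$&$1/a$&$2$&$2$&$2$\\
$\min m_k=1$, $\max m_k=2$&$2/a$&$1/a^2$&$1+1/a$&$2$
\end{tabular}
\end{center}
The first row contains complete graphs and all vectors $\lambda^*$ without ties. The second contains the square, with parts $\{1,3\}$ and $\{2,4\}$, when $\lambda_1=\lambda_3$ and $\lambda_2=\lambda_4$. There $\alpha$ has a unique minimum $\varphi$, reached at $a=1/\varphi$. The last row contains the three-node line with equal outer loads, and the square with $\lambda_1=\lambda_2=\lambda_3>\lambda_4$. For every $a<1$ its entries exceed those of the second row. Lowering one arrival rate of the square can therefore multiply the backlog by a power of $1/\eps$.

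The second theorem shows that polynomial rules give the best order among all rules.

\begin{theorem}\label{thm:opt}
Let $G$ be complete multipartite and let $\lambda^*$ satisfy \eqref{eq:critical}. Set
\[
\alpha^*=1\ \text{ if }\max_km_k=1,\qquad\alpha^*=\varphi\ \text{ if }\max_km_k=2,\qquad\alpha^*=2\ \text{ if }\max_km_k\geqslant3.
\]
\begin{itemize}
\item[(i)] Every rule (nonincreasing $\Psi_v$, independent of $\eps$) satisfies $\limsup_{\eps\to0}\eps^{\alpha^*}N(\eps)>0$.
\item[(ii)] The polynomial rule with $a_k=1/\varphi$ if $m_k=2$, and $a_k=1$ otherwise, satisfies $N(\eps)\leqslant C\eps^{-\alpha^*}$ for small $\eps$.
\end{itemize}
\end{theorem}

The obstruction at $\varphi$ needs only three loaded nodes. It is present in every graph that is not a disjoint union of cliques.

\begin{theorem}\label{thm:any}
Let $G$ be any graph in which a node $u_0$ has two non-adjacent neighbours $u_1,u_2$. Let $\lambda^*$ equal $1/2$ on these three nodes and $0$ elsewhere, the other queues being empty. Then every rule satisfies $\limsup_{\eps\to0}\eps^{\varphi}N(\eps)>0$.
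\end{theorem}

\subsection{Heuristic}

Consider the square with equal loads, $a<1$ and queues of order $N$. Only a fraction $\eps$ of the time can be wasted. Back-offs waste a fraction $N^{-a}$, so $N\gtrsim\eps^{-1/a}$. Next, $Q_1-Q_3$ moves like a centered random walk, except while one of the two nodes is served without the other. That time is wasted, so the restoring drift is $O(\eps)$ and the difference spreads over a range of at least $1/\eps$. When the shorter queue is empty, the longer one thus still holds at least about $1/\eps$ jobs, and it lingers for a time at least of order $\eps^{-a}$. The network can afford this only once every $\eps^{-1-a}$ time units. The blocked queues grow linearly in the meantime, so $N\gtrsim\eps^{-1-a}$.

In general, $\eps^{-\theta(m_k,a_k)}$ is the shortest time scale on which part $k$ can afford to release the channel. All parts obtain the channel about equally often, so each must hold it for a time of order $T$. A part whose bottleneck queues are of order $N$ holds it for a time $N^{\gamma_k}$. This gives $N=T^{1/\gamma}$ for the largest queues.

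\subsection{Preliminary results}

Call a function of $(q,\sigma)$ \emph{Lipschitz} if it changes by at most $C$ in every transition. We use three standard facts.
\begin{itemize}
\item Foster's criterion \cite{MT}: if $f$ is bounded below and $Lf\leqslant b_1-b_2\size q$ with $b_1,b_2>0$, then the process is positive recurrent and $\E\size Q\leqslant b_1/b_2$.
\item In steady state $\E[Lf]=0$ for Lipschitz $f$. This follows from the bounded case by truncation and dominated convergence.
\item If $f$ changes by at most $1$ in every transition and $g$ has a Lipschitz derivative, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|L[g(f)]-g'(f)Lf\big|\leqslant2n\sup_{|z-f|\leqslant1}|g''(z)|.
\end{equation}
\end{itemize}
Until the end of Section \ref{sec:upper} the rule is polynomial. When the part $k$ is clear we write $\Psi$, $a$ and $m$ for $\Psi_v$, $a_k$ and $m_k$. We have $\Psi\leqslant\Psi(0)=1/2$ and $\frac12(1+z)^{-a}\leqslant\Psi(z)\leqslant(1+z)^{-a}$ for real $z\geqslant0$.

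\subsubsection{Corrected queue lengths}

Let $Y_v:=q_v-\sigma_v$. Every transition changes exactly one $Y_v$, by $\pm1$. For $v\in V_k$ we have $L\sigma_v=U_k(1-\Psi(q_v))-\sigma_v$, and hence
\begin{equation}\label{eq:Y}
LY_v=\lambda_v-U_k+\omega_v,\qquad\omega_v:=U_k\Psi(q_v)+\sigma_v\ind_{q_v=0}\in\big[0,\,3U_k\Psi(q_v)\big].
\end{equation}
In particular, if $v,w\in B_k$ and $q_v>q_w$,
\begin{equation}\label{eq:pair}
L[Y_v-Y_w]=\omega_v-\omega_w\leqslant-U_k\big(\Psi(q_w)-\Psi(q_v)\big).
\end{equation}
Fix $\delta>0$, independent of $\eps$, such that $\lambda_u\leqslant\rho_k-\delta$ for every $k$ and every light $u\in V_k$. The next lemma lets us count the waste $\omega_v$ only when the light queues are short. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:light}
There is a constant $R$ such that the following holds with
\[
\chi_k:=U_k\,\ind\{q_u\leqslant R\text{ for all }u\in V_k\setminus B_k\}.
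\]
For each $v\in B_k$ there is a Lipschitz function $\widehat Y_v$ with
\[
c\Big(1+q_v+\sum_{u\in V_k\setminus B_k}q_u\Big)\leqslant\widehat Y_v\leqslant C\size q,\qquad L\widehat Y_v\leqslant\rho_k-U_k+C\chi_k\Psi(q_v).
\]
If the process is positive recurrent, then $\E[\chi_k]\geqslant c_0$ for a constant $c_0>0$.
\end{lemma}

\subsubsection{Estimates up to the next empty schedule}

\begin{lemma}\label{lem:visit}
For every initial state, every part $k$ and every $y\geqslant0$,
\begin{align}
\E_{q,\sigma}\int_0^\tau\chi_k\Psi(x_k)\ind_{y_k\leqslant y}\dd t&\leqslant C(1+y)^{(m_k-1)a_k},\label{eq:visitA}\\
\E_{q,\sigma}\int_0^\tau\chi_k\ind_{y_k\leqslant y}\dd t&\leqslant C(1+y)^{\gamma_k},\label{eq:visitB}\\
\E_{q,\sigma}[\tau]&\leqslant C\size q.\label{eq:visitC}
\end{align}
\end{lemma}

\begin{pf}{Proof}
It is enough to consider $\zero\neq\sigma\subset V_k$. Then $U_k=1$ up to time $\tau$. Let $p(q,\sigma)=\P_{q,\sigma}(\tau\leqslant1)$. Consider the event that the only jumps in $[0,1]$ are the deactivations of the nodes of $\sigma$, in a given order. It shows that $p(q,\sigma)\geqslant\frac{e^{-3n}}{n!}\prod_{v\in V_k}\Psi(q_v)$. By the Markov property,
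\[
\E_{q,\sigma}\int_0^\tau p\dd t=\int_0^\infty\P_{q,\sigma}(t<\tau\leqslant t+1)\dd t\leqslant1.
\]
Therefore
\begin{equation}\label{eq:hazard}
\E_{q,\sigma}\int_0^\tau\prod_{v\in V_k}\Psi(Q_v)\dd t\leqslant C.
\end{equation}
When $\chi_k=1$ and $y_k\leqslant y$, the product is at least $c\Psi(x_k)\Psi(y)^{m-1}$. This proves \eqref{eq:visitA}.

Let $f=(1+\sum_{v\in V_k}Y_v^2)^{1/2}$. Since $\lambda_v\leqslant\lambda_v^*<1$, \eqref{eq:Y} gives $L[f^2]\leqslant C-cf$ when $U_k=1$. By concavity of the square root,
\[
Lf\leqslant\frac{L[f^2]}{2f}\leqslant-c+C\ind_{f\leqslant C}\qquad\text{when }U_k=1.
\]
By \eqref{eq:hazard}, the expected time spent in $\{f\leqslant C\}$ before $\tau$ is bounded. Dynkin's formula then gives $\E_{q,\sigma}[\tau]\leqslant C(1+\max_{v\in V_k}q_v)$, which implies \eqref{eq:visitC}.

Apply this last bound at the first time at which $\chi_k\ind_{y_k\leqslant y}=1$. It shows that the left side of \eqref{eq:visitB} is at most $C(1+y)$. By \eqref{eq:visitA} and $\Psi(x_k)\geqslant\Psi(y_k)$, it is also at most $C(1+y)^{ma}$.
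\end{pf}

\section{Upper bound in Theorem \ref{thm:main}}\label{sec:upper}

\subsection{Main steps of the proof}

The Lyapunov function has three components. The first is a workload. It decreases at rate $\eps/2$, except when an unblocked part has bottleneck queues that are both short and close to each other. For a constant $C_0\geqslant1$, define
\[
W_k:=\chi_k\Psi(x_k)\,\ind\big\{x_k\leqslant C_0\eps^{-1/a_k},\ y_k\leqslant C_0(x_k+1/\eps)\big\},\qquad W:=\sum_kW_k.
\]

\begin{lemma}\label{lem:F}
If $C_0$ is large enough, there is a Lipschitz function $F$ with $c\size q\leqslant F\leqslant C\size q$ and
\[
LF\leqslant-\eps/2+CW.
\]
\end{lemma}

Fix such a $C_0$. The second component charges the remaining waste to the instants at which the schedule is empty.

\begin{lemma}\label{lem:H}
There is a function $H\geqslant0$ with
\[
LH\leqslant-\size qW+C\eps T\size q\ind_{\sigma=\zero}.
\]
\end{lemma}

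The third expresses that the schedule is rarely empty when the backlog is large.

\begin{lemma}\label{lem:I}
There is a function $I\geqslant-C\size q$ with
\[
LI\leqslant-\size q\ind_{\sigma=\zero}+C\size q^{1-\gamma}.
\]
\end{lemma}

\begin{pf}{Proof of the upper bound in Theorem \ref{thm:main}}
Since $F$ is Lipschitz,
\[
L[F^2]\leqslant2F\,LF+C\leqslant-c\eps\size q+C_1\size qW+C.
\]
Let $f=F^2+C_1H+C_2\eps TI$, where the constant $C_2$ is chosen to cancel the terms in $\ind_{\sigma=\zero}$. The function $f$ is bounded below because $F^2\geqslant c\size q^2$. Using $\eps T\geqslant1$, we obtain
\[
Lf\leqslant-c\eps\size q+C\eps T\size q^{1-\gamma}\leqslant-\frac c2\eps\size q+C'\eps T^{1/\gamma}.
\]
For the second inequality, distinguish whether or not $\size q^\gamma\geqslant2CT/c$. Foster's criterion gives positive recurrence and $N(\eps)\leqslant CT^{1/\gamma}=C\eps^{-\alpha}$.
\end{pf}

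\subsection{Construction of the three functions}

\begin{pf}{Proof of Lemma \ref{lem:F}}
Let $F_0=\sum_km_k^{-1}\sum_{v\in B_k}\widehat Y_v$. By Lemma \ref{lem:light}, $F_0$ is Lipschitz and $c\size q\leqslant F_0\leqslant C\size q$. Since $\sum_kU_k\geqslant1$, there is a constant $A$ such that
\[
LF_0\leqslant-\eps+A\sum_k\chi_k\Psi(x_k).
\]
Let $d=D/\eps$, with a constant $D$ to be chosen, and let $h(z)=\sqrt{z^2+d^2}-d$. Then $0\leqslant h(z)\leqslant|z|$, $|h'|\leqslant1$ and $0\leqslant h''\leqslant1/d$. Moreover $h'$ is odd and $h'(z)\geqslant1/2$ for $z\geqslant d$. Define
\[
F:=F_0+4A\sum_k\sum_{\{v,w\}\subset B_k}h(Y_v-Y_w).
\]
This function is Lipschitz and lies between $c\size q$ and $C\size q$.

Consider a pair $v,w\in B_k$, labelled so that $q_v\geqslant q_w$. Since $Y_v-Y_w$ and $q_v-q_w$ differ by at most $1$, \eqref{eq:taylor} and \eqref{eq:pair} give
\[
L[h(Y_v-Y_w)]\leqslant-h'(q_v-q_w)\,U_k\big(\Psi(q_w)-\Psi(q_v)\big)+C/d.
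\]
The first term on the right is nonpositive. In each part we keep it only for a pair with queue lengths $y_k$ and $x_k$. Choose $D$ so large that the terms $C/d$ contribute at most $\eps/4$ to $LF$. As $U_k\geqslant\chi_k$,
\[
LF\leqslant-\frac{3\eps}4+A\sum_k\chi_k\Big[\Psi(x_k)-2\big(\Psi(x_k)-\Psi(y_k)\big)\ind_{y_k-x_k\geqslant d}\Big].
\]
The $k$th bracket is always at most $\Psi(x_k)$. Let $C_0$ be large. If $x_k>C_0\eps^{-1/a_k}$, the bracket is at most $\eps/(4KA)$. If $y_k>C_0(x_k+1/\eps)$, then $y_k-x_k\geqslant d$ and $\Psi(y_k)\leqslant2C_0^{-a_k}\Psi(x_k)\leqslant\Psi(x_k)/2$, so the bracket is nonpositive. Hence $LF\leqslant-\eps/2+AW$.
\end{pf}

\begin{pf}{Proof of Lemma \ref{lem:H}}
We first show that, from every initial state,
\begin{equation}\label{eq:cost}
\E_{q,\sigma}\int_0^\tau W\dd t\leqslant C\eps T.
\end{equation}
Fix $k$ and write $W_k=W'+W''$, with $W'=W_k\ind_{x_k\leqslant C_0/\eps}$.

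Where $W'\neq0$ we have $y_k\leqslant C/\eps$. By \eqref{eq:visitA} and \eqref{eq:visitB},
\[
\E_{q,\sigma}\int_0^\tau W'\dd t\leqslant C\min\big(\eps^{-(m-1)a},\eps^{-1}\big)=C\eps^{1-\min(1+(m-1)a,\,2)}.
\]
The term $W''$ vanishes unless $a<1$. Where $W''\neq0$ we have $1\leqslant y_k\leqslant2C_0x_k\leqslant C\eps^{-1/a}$. So \eqref{eq:visitA} bounds its expected integral by $C\eps^{1-m}$. We also have $W''\leqslant C\chi_ky_k^{-a}$ there. Splitting according to $2^i\leqslant y_k<2^{i+1}$ and using \eqref{eq:visitB} with $\gamma_k\leqslant1$, we get the second bound
\[
\E_{q,\sigma}\int_0^\tau W''\dd t\leqslant C\sum_{i\geqslant0:\ 2^i\leqslant C\eps^{-1/a}}2^{i(1-a)}\leqslant C\eps^{1-1/a}.
\]
The expected integral of $W_k$ is thus at most $C\eps^{1-\theta(m,a)}$, and \eqref{eq:cost} follows.

Now let
\[
H(q,\sigma):=\E_{q,\sigma}\int_0^\tau\size{Q}\,W\dd t.
\]
At time $t$, $\size{Q}$ is at most $\size q$ plus the number of arrivals in $[0,t]$. Apply \eqref{eq:cost} at time $0$ and, by the strong Markov property, at each arrival before $\tau$. The expected number of these arrivals is $s(\lambda)\E_{q,\sigma}[\tau]$. By \eqref{eq:visitC},
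\[
0\leqslant H(q,\sigma)\leqslant C\eps T\big(\size q+s(\lambda)\E_{q,\sigma}[\tau]\big)\leqslant C\eps T\size q.
\]
If $\sigma\neq\zero$, conditioning on the first jump gives $LH=-\size qW$. If $\sigma=\zero$, the last display gives $LH\leqslant C\eps T\size q$, and $W\leqslant K\leqslant K\eps T$. The claim holds in both cases.
\end{pf}

\begin{pf}{Proof of Lemma \ref{lem:I}}
Fix a part $k$. We control in turn its shortest bottleneck queue, its other bottleneck queues and its light queues.

\emph{The shortest bottleneck queue.} Let $j$ be the number of active nodes in $B_k$, and set
\[
\beta:=\min\big(1,\,2m(1+x_k)^{-a}\big),\qquad f_1:=(1+x_k)(1-\beta^j).
\]
For fixed $j$, $f_1$ is a Lipschitz function of $x_k$, so $|L_{\mathrm s}f_1|\leqslant C$. If $r_+$ and $r_-$ are the rates at which $j$ increases and decreases, then
\[
L_{\mathrm f}f_1=(1+x_k)(1-\beta)\big(r_+\beta^j-r_-\beta^{j-1}\big).
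\]
This vanishes if $\beta=1$. If $\beta<1$, then $r_-\leqslant m\Psi(x_k)\leqslant\beta/2$ and there are three cases.
\begin{itemize}
\item If $j=0$, then $r_-=0$ and $r_+\geqslant\frac12\ind_{\sigma=\zero}$.
\item If $0<j<m$, then $r_+\geqslant1/2$, so $L_{\mathrm f}f_1\geqslant0$.
\item If $j=m$, then $L_{\mathrm f}f_1\geqslant-(1+x_k)\beta^m\geqslant-C(1+x_k)^{1-ma}$.
\end{itemize}
Since $(1+x_k)(1-\beta)\geqslant\frac12(1+x_k)-C$, we conclude that
\begin{equation}\label{eq:I1}
L[-f_1]\leqslant-\tfrac14(1+x_k)\ind_{\sigma=\zero}+C\size q^{1-\gamma}.
\end{equation}

\emph{The other bottleneck queues.} For distinct $v,w\in B_k$, let $f_2:=\sigma_v(q_v-2q_w)_+$. Then
\[
Lf_2\geqslant(q_v-2q_w)_+\big(\tfrac12\ind_{\sigma=\zero}-U_k\Psi(q_v)\big)-C.
\]
If $q_v>2q_w$, then $1+q_v\geqslant2(1+q_w)$, and so $\Psi(q_w)\geqslant\frac{1+2^a}2\Psi(q_v)$. By \eqref{eq:pair}, in every state
\begin{align*}
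L[(Y_v-Y_w)^2]&\leqslant C-2U_k|q_v-q_w|\,|\Psi(q_v)-\Psi(q_w)|\\
&\leqslant C-cU_k\Psi(q_v)(q_v-2q_w)_+.
\end{align*}
For a large enough constant $C_3$ it follows that
\begin{equation}\label{eq:I2}
L\big[C_3(Y_v-Y_w)^2-f_2\big]\leqslant-\tfrac12(q_v-2q_w)_+\ind_{\sigma=\zero}+C.
\end{equation}

\emph{The light queues.} Let $u\in V_k\setminus B_k$ and $v\in B_k$. By \eqref{eq:taylor} and \eqref{eq:Y},
\begin{equation}\label{eq:I3}
L\big[(Y_u-Y_v)_+^2\big]\leqslant2(Y_u-Y_v)_+\big(3\Psi(q_u)-\delta\big)+C\leqslant-\delta(q_u-q_v)_++C,
\end{equation}
because $q_u$ is bounded when $3\Psi(q_u)>\delta/2$.

The total backlog of part $k$ is at most a constant times the sum of $x_k$, the terms $(q_v-2q_w)_+$ and the terms $(q_u-q_v)_+$. Each function to which $L$ is applied in \eqref{eq:I1}--\eqref{eq:I3} is at least $-C\size q$. We take for $I$ a large constant times their sum over all parts and all pairs of nodes.
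\end{pf}

\section{Lower bounds, Theorems \ref{thm:main}, \ref{thm:opt} and \ref{thm:any}}\label{sec:lower}

\subsection{General remarks}

In this section and the next, the rule is arbitrary unless stated otherwise. The process is assumed to be positive recurrent and stationary. We treat two settings together.
\begin{itemize}
\item[(S1)] $G$ is complete multipartite, $k$ is a part, $B=B_k$, $U=U_k$ and $\rho=\rho_k$.
\item[(S2)] $G$ and $\lambda^*$ are as in Theorem \ref{thm:any}, $B=\{u_1,u_2\}$, $U=1-\sigma_{u_0}$ and $\rho=(1-\eps)/2$.
\end{itemize}
Let $m=|B|$. In both settings, a node of $B$ can be active or activate only when $U=1$.

Every node satisfies $\E[\bar\sigma_v]=\lambda_v$, since $\E[Lq_v]=0$. In (S1), each part $l\neq k$ is therefore active with probability at least $\rho_l$. In (S2), $u_0$ is active with probability at least $\rho$. In both cases $\rho\leqslant\E[U]\leqslant\rho+\eps$. Thus, for $v\in B$,
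\begin{equation}\label{eq:waste}
\E[U-\bar\sigma_v]\leqslant\eps,\qquad\E[\sigma_v\Psi_v(Q_v)]\leqslant\eps.
\end{equation}
The second bound holds because $v$ deactivates as often as it activates, and its activation rate is at most $U-\sigma_v$. This is the argument of \cite[Lemma 3.1]{BBL}.

Let $\ton\geqslant0$ be the first time at which all nodes of $B$ are active. Let $\toff$ be the first time after $\ton$ at which none of them is. The next two lemmas are proved in Section \ref{sec:hold}.

\begin{lemma}\label{lem:spread}
For $v\in B$, $w\in B\setminus\{v\}$, $i\in\mathds{Z}$ and $j\in\mathds{N}$,
\[
\P(Q_v=i)\leqslant C\eps,\qquad\E\big[\Psi_v((Q_v-j)_+)\big]\leqslant C(1+j)\eps,\qquad\P(Q_v-Q_w=i)\leqslant C\eps.
\]
The first two bounds also hold when $m=1$.
\end{lemma}

\begin{lemma}\label{lem:hold}
Let $m\geqslant2$ and $\eps\leqslant b\leqslant1$. The following hold with $C$ independent of $b$.
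\begin{itemize}
\item[(i)] Let $\eta=\max_{v\in B}\Psi_v(\lceil b/\eps\rceil)$ and $t=\min\big(b^4\eps^{-2},\,b\eps^{-1}\eta^{1-m}\big)$. Then
\[
\P(\toff\leqslant t)\leqslant C(b+\eta).
\]
\item[(ii)] In (S1) with a polynomial rule, let $t=\min\big(b(b/\eps)^{1/a_k},\,(b/\eps)^m\big)$. Then
\[
\P(\toff\leqslant t)\leqslant C(b+\eps/b).
\]
\end{itemize}
\end{lemma}

\subsection{Proof of the theorems}

\begin{pf}{Proof of the lower bound in Theorem \ref{thm:main}}
Let $c_0$ be as in Lemma \ref{lem:light}. We first show that there is a constant $c_1>0$ such that, for small $\eps$,
\begin{equation}\label{eq:rare}
\P(\tau\leqslant c_1T)\leqslant c_0/4.
\end{equation}
Suppose that all $m_k=1$, so that $T=1/\eps$. With probability at least $1-\eps$, one of the $K$ bottlenecks is active at time $0$. It must deactivate by time $\tau$. So \eqref{eq:waste} gives $\P(\tau\leqslant t)\leqslant\eps+K\eps t$, and \eqref{eq:rare} follows.

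Otherwise, use (S1) with a part $k$ such that $\theta(m_k,a_k)=\theta^*$. Then $m\geqslant2$. Let $t\geqslant1$ and $p=\P(\toff\leqslant t)$, and let $\mathcal A_r$ be the event that some node of $B$ is active at time $r$. By \eqref{eq:waste}, $\P(\mathcal A_0,\,\ton>0)\leqslant m\eps$. Consequently
\[
\P(\mathcal A_0,\,\tau\leqslant t)\leqslant m\eps+p,\qquad\P(\mathcal A_0^c\cap\mathcal A_t)=\P(\mathcal A_0\cap\mathcal A_t^c)\leqslant m\eps+p,
\]
where the equality is due to stationarity. From the empty schedule, all nodes of $B$ become active within one time unit with probability at least $c$, whatever the queue lengths. The strong Markov property at $\tau$ gives
\[
c\,\P(\mathcal A_0^c,\,\tau\leqslant t-1)\leqslant\P(\mathcal A_0^c,\,\ton\leqslant t)\leqslant p+\P(\mathcal A_0^c\cap\mathcal A_t).
\]
Altogether $\P(\tau\leqslant t-1)\leqslant C(\eps+p)$. For fixed $b$, the two values of $t$ in Lemma \ref{lem:hold} are of order $\eps^{-\min(2,1+(m-1)a_k)}$ and $\eps^{-\min(1/a_k,m)}$, and $\eta\to0$ as $\eps\to0$. The larger of the two is of order $T$. Taking $b$ small enough proves \eqref{eq:rare}.

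Now let $l$ be a part with $\gamma_l=\gamma$, and let $t=c_1T$. By stationarity, \eqref{eq:visitB} and \eqref{eq:rare},
\[
t\,\E[\chi_l\ind_{y_l\leqslant y}]\leqslant\E\int_0^\tau\chi_l\ind_{y_l\leqslant y}\dd r+t\,\P(\tau\leqslant t)\leqslant C(1+y)^\gamma+c_0t/4.
\]
Take $y=cT^{1/\gamma}$ with $c$ small. For small $\eps$ the right side is at most $c_0t/2$. Since $\E[\chi_l]\geqslant c_0$, we get $\P(y_l>c\eps^{-\alpha})\geqslant c_0/2$. Both lower bounds of the theorem follow.
\end{pf}

\begin{pf}{Proof of Theorems \ref{thm:opt} and \ref{thm:any}}
The rule of Theorem \ref{thm:opt}(ii) has $\gamma=1$ and $\theta^*=\alpha^*$, so that statement follows from Theorem \ref{thm:main}.

For Theorem \ref{thm:opt}(i), use (S1) with $m=\max_km_k$. For Theorem \ref{thm:any}, use (S2) and set $\alpha^*=\varphi$. If $m=1$, the first bound of Lemma \ref{lem:spread} gives $N(\eps)\geqslant c/\eps$ for small $\eps$.

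Let $m\geqslant2$, and suppose that $N(\eps)=o(\eps^{-\alpha^*})$. In particular the process is positive recurrent for small $\eps$. For a large integer $i$, consider the network with $\eps=i^{-1/\alpha^*}$. Markov's inequality gives $\P(Q_v\leqslant i)\geqslant1/2$. By monotonicity and Lemma \ref{lem:spread},
\[
\Psi_v(i)\leqslant2\,\E[\Psi_v(Q_v)]\leqslant Ci^{-1/\alpha^*},\qquad v\in B.
\]
The rule does not depend on $\eps$, so this bound can be used at every load. In Lemma \ref{lem:hold}(i) it gives $\eta\leqslant C(\eps/b)^{1/\alpha^*}$. Fix $b$ so small that $\P(\toff\leqslant t)\leqslant\rho/2$ for small $\eps$. The corresponding time satisfies
\[
t\geqslant c\,\eps^{-\min(2,\,1+(m-1)/\alpha^*)}=c\,\eps^{-\alpha^*}.
\]
For $m=2$ the equality is the identity $1+1/\varphi=\varphi$. For $m\geqslant3$ both exponents equal $2$.

By \eqref{eq:waste}, $\P(\ton=0)\geqslant\rho-m\eps$. So for small $\eps$, with probability at least $\rho/3$, some node of $B$ is active at every time in $[0,t]$. In both settings there is a node $u$ with $\lambda_u^*>0$ that is adjacent to all of $B$. On this event $u$ is not served during $[0,t]$. It receives at least $\lambda_ut/2$ jobs with probability tending to $1$. Hence $N(\eps)\geqslant\E[Q_u(t)]\geqslant c\eps^{-\alpha^*}$, a contradiction.
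\end{pf}

\section{Long holding times}\label{sec:hold}

\subsection{Main steps of the proof}

For $B$ to release the channel, all its nodes must be inactive together. The next lemma bounds the frequency of this event by a product. One node $w$, whose queue may be short, contributes its total waste $\eps$. Each of the others contributes its deactivation rate. For $x,t>0$ and $w\in B$, let
\[
\mathcal G_w:=\big\{Q_v(r)\geqslant x\text{ for all }v\in B\setminus\{w\}\text{ and }r\in[0,t]\big\},\qquad\mathcal G:=\bigcup_{w\in B}\mathcal G_w.
\]

\begin{lemma}\label{lem:release}
Let $m\geqslant2$ and $\eta=\max_{v\in B}\Psi_v(\lceil x\rceil)$. With $C$ independent of $x$ and $t$,
\[
\P(\toff\leqslant t)\leqslant\P(\mathcal G^c)+C\eta^{m-1}(1+\eps t).
\]
\end{lemma}

\begin{pf}{Proof of Lemma \ref{lem:hold}}
(i) Take $x=b/\eps\geqslant1$. For distinct $v,w\in B$, let $\Delta=Q_v-Q_w$. Lemma \ref{lem:spread} gives $\P(|\Delta(0)|\leqslant2x)\leqslant Cb$. The process $\Delta(r)-\Delta(0)$ is the sum of $\int_0^r(\bar\sigma_w-\bar\sigma_v)$ and a martingale with bracket at most $4r$. By \eqref{eq:waste} and Doob's inequality,
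\[
\P\Big(\sup_{r\leqslant t}|\Delta(r)-\Delta(0)|\geqslant x\Big)\leqslant\frac{2\eps t+4\sqrt t}{x}\leqslant6b.
\]
Suppose that neither of these two events occurs for any pair, and let $w$ be the node of $B$ with the shortest queue at time $0$. Then every other queue of $B$ exceeds $Q_w$ by at least $x$ throughout $[0,t]$, so $\mathcal G_w$ holds. Thus $\P(\mathcal G^c)\leqslant Cb$. Since $\eta^{m-1}(1+\eps t)\leqslant\eta+b$, Lemma \ref{lem:release} gives the result.

(ii) Take $x=(b/\eps)^{1/a_k}\geqslant1$. By Lemma \ref{lem:spread}, for $v\in B$,
\[
\P(Q_v(0)\leqslant2x)\leqslant\E[\Psi(Q_v)]/\Psi(2x)\leqslant Cb.
\]
The probability of at least $x$ departures from $v$ in $[0,t]$ is at most $t/x\leqslant b$. Again $\P(\mathcal G^c)\leqslant Cb$. In Lemma \ref{lem:release} we now have $\eta\leqslant\eps/b$, so $\eta^{m-1}(1+\eps t)\leqslant\eps/b+b$.
\end{pf}

\subsection{Proofs using balance equations}

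\begin{pf}{Proof of Lemma \ref{lem:spread}}
In steady state, the flow into any set of states equals the flow out of it. Let $p_i=\P(Q_v=i,\,\sigma_v=1)$. The sets $\{q_v\leqslant i\}$ and $\{q_v\leqslant i,\,\sigma_v=1\}$ give, with \eqref{eq:waste},
\[
\rho\,\P(Q_v=i)=p_{i+1},\qquad p_{i+1}\leqslant\rho p_i+\eps\qquad(i\geqslant0).
\]
Also $p_0\leqslant\eps$ by \eqref{eq:waste}. By induction $p_i\leqslant\eps/(1-\rho)$, which proves the first bound.

The first identity and \eqref{eq:waste} also give $\E[\Psi_v(Q_v+1)]\leqslant\eps/\rho$. By monotonicity, the first bound and telescoping,
\[
\E\big[\Psi_v((Q_v-j)_+)-\Psi_v(Q_v+1)\big]\leqslant C\eps\sum_{i\geqslant0}\big(\Psi_v((i-j)_+)-\Psi_v(i+1)\big)\leqslant C\eps(1+j).
\]
This proves the second bound.

Let $\Delta=Q_v-Q_w$ and $r_i=\E[(\rho+U)\ind_{\Delta=i}]$. The set $\{q_v-q_w\leqslant i\}$ gives
\[
\E[(\rho+\bar\sigma_v)\ind_{\Delta=i+1}]=\E[(\rho+\bar\sigma_w)\ind_{\Delta=i}]\leqslant r_i.
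\]
Hence $r_{i+1}\leqslant r_i+\E[(U-\bar\sigma_v)\ind_{\Delta=i+1}]$. Since $r_i\to0$ as $i\to-\infty$, summation and \eqref{eq:waste} give $\rho\,\P(\Delta=i)\leqslant r_i\leqslant\eps$.
\end{pf}

\begin{pf}{Proof of Lemma \ref{lem:release}}
Fix $w\in B$. It suffices to bound $\P(\mathcal G_w,\,\toff\leqslant t)$. Let $\kappa>0$ be a lower bound for $\Psi_u(0)$ and $1-\Psi_u(0)$ over all $u\in V$, and set
\[
\xi=\frac\kappa{8n},\qquad\nu=\frac{\kappa\xi^n}{16m}.
\]
We may assume $\eta\leqslant\nu/2$, since otherwise the bound is trivial for $C$ large. As $\Psi_w$ may drop abruptly, we use its regularization
\[
\widetilde\Psi(i):=\max_{j\geqslant0}(1+\nu)^{-j}\Psi_w((i-j)_+).
\]
This function is nonincreasing, $\widetilde\Psi\geqslant\Psi_w$, and $\widetilde\Psi(i-1)\leqslant(1+\nu)\widetilde\Psi(i)$. Bounding the maximum by a sum, Lemma \ref{lem:spread} gives $\E[\widetilde\Psi(Q_w)]\leqslant C\eps$.

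For $v\in B\setminus\{w\}$, let $n_v$ be the number of active neighbours of $v$ that carry no traffic. In (S1), $n_v=0$. Define $\Phi=\prod_{v\in B}f_v$, where
\[
f_w=\begin{cases}\min(1,\widetilde\Psi(q_w)/\nu)&\text{if }\sigma_w=1,\\1&\text{if }\sigma_w=0,\end{cases}
\qquad
f_v=\begin{cases}\eta/\nu&\text{if }\sigma_v=1,\\1-\xi^{1+n_v}&\text{if }\sigma_v=0\end{cases}\quad(v\neq w).
\]
In both settings a transition changes at most one factor, so $L\Phi/\Phi=\sum_{v\in B}Lf_v/f_v$. Consider a state in which some node of $B$ is active and $q_v\geqslant x$ for all $v\in B\setminus\{w\}$.
\begin{itemize}
\item If $w$ is inactive, $Lf_w\leqslant0$. If $w$ is active, arrivals do not increase $f_w$, while departures and deactivation each contribute at most $\nu$ to $Lf_w/f_w$. So $Lf_w/f_w\leqslant2\nu$.
\item If $v\neq w$ is active, $Lf_v\leqslant\Psi_v(q_v)\leqslant\eta$, so $Lf_v/f_v\leqslant\nu$.
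\item Let $v\neq w$ be inactive. Its neighbours that carry traffic are blocked by the active node of $B$. If $n_v=0$, then $v$ activates at rate at least $\kappa$. If $n_v\geqslant1$, an active neighbour deactivates at rate at least $\kappa$. Either event lowers $f_v$ by at least $\xi^{n_v}/4$. Activations of neighbours have total rate at most $n$ and raise $f_v$ by at most $\xi^{1+n_v}$. Hence $Lf_v\leqslant-\kappa\xi^{n_v}/8$, and $Lf_v/f_v\leqslant-2m\nu$.
\end{itemize}
Thus $L\Phi\leqslant0$ if some $v\in B\setminus\{w\}$ is inactive. Otherwise $L\Phi\leqslant2m\nu\Phi\leqslant(\eta/\nu)^{m-1}f_w$. In all the states considered $U=1$, and so
\[
L\Phi\leqslant C\eta^{m-1}Uf_w.
\]
By \eqref{eq:waste}, $\E[Uf_w]\leqslant\E[U-\sigma_w]+\E[\widetilde\Psi(Q_w)]/\nu\leqslant C\eps$.

Let $\zeta$ be the minimum of $t$, $\toff$, and the first time $r\geqslant\ton$ at which $Q_v(r)<x$ for some $v\in B\setminus\{w\}$. At time $\ton$ we have $\Phi\leqslant(\eta/\nu)^{m-1}$. Dynkin's formula between $\ton$ and $\zeta$, and stationarity, give
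\[
\E\big[\Phi(Q(\zeta),\sigma(\zeta))\ind_{\ton\leqslant t}\big]\leqslant C\eta^{m-1}+C\eta^{m-1}\,\E\int_0^tUf_w\dd r\leqslant C\eta^{m-1}(1+\eps t).
\]
On $\mathcal G_w\cap\{\toff\leqslant t\}$ we have $\zeta=\toff$, and $\Phi\geqslant(3/4)^{m-1}$ at that time. The lemma follows by summing over $w$.
\end{pf}

\section{Conclusion and future research}

On a complete multipartite graph, the order of the heavy traffic delay under polynomial rates depends only on the exponents and on the number of bottlenecks in each part. With two bottlenecks per part, more aggressive rates help up to $a=1/\varphi$, and every larger exponent does worse.

\subsection{Limit laws and near ties}

We have identified orders of magnitude, but not constants or limit laws. On the square with $1/\varphi<a<1$, the heuristic suggests a limit in which the queues oscillate on the scale $\eps^{-1-a}$ while their differences diffuse on the scale $1/\eps$. Our constants also depend on the gap between light nodes and bottlenecks. The transition between the rows of the table, when this gap vanishes with $\eps$, is not described here.

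\subsection{Other graphs and other rules}

Outside complete multipartite graphs we only have the lower bound of Theorem \ref{thm:any}. The proof of Theorem \ref{thm:opt}(i) uses that activation rates are bounded, that the rule is monotone, and that the same rule is used at every load. It does not apply to algorithms without one of these properties.

\appendix
\section{Proof of Lemma \ref{lem:light}, light nodes}\label{app}

\begin{pf}{Proof of Lemma \ref{lem:light}}
Fix $k$ and $v\in B_k$, and let $J=V_k\setminus B_k$. If $J$ is empty, then $\chi_k=U_k$. By \eqref{eq:Y} we can take $\widehat Y_v=Y_v+2$, and $\E[U_k]\geqslant\rho_k$.

Assume that $J$ is not empty, and let $\bar q=\max_{u\in J}q_u$. With $\mu=\delta/(8n)$, define
\[
Z:=\frac1\mu\log\sum_{u\in J}e^{\mu Y_u},\qquad p_u:=\frac{e^{\mu Y_u}}{\sum_{u'\in J}e^{\mu Y_{u'}}}.
\]
As a function of $Y_u$, $Z$ has first derivative $p_u$ and second derivative in $[0,\mu]$. Taylor's formula and \eqref{eq:Y} give
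\[
LZ\leqslant\sum_{u\in J}p_uLY_u+\frac\delta4\leqslant\rho_k-U_k-\frac{3\delta}4+3U_k\sum_{u\in J}p_u\Psi(q_u).
\]
The last sum is at most $1/2$. Each of its terms is at most $\Psi(\bar q/2)$ if $q_u\geqslant\bar q/2$, and at most $e^{\mu(1-\bar q/2)}$ otherwise. We can therefore choose $R$, the same for all parts, such that the sum is at most $\delta/12$ when $\bar q>R$. The function $S:=Y_v-Z$ then satisfies
\begin{equation}\label{eq:S}
LS\geqslant\delta/2-2\chi_k.
\end{equation}
It changes by at most $1$ in every transition. In steady state $\E[LS]=0$, so $\E[\chi_k]\geqslant\delta/4$.

Let $g(z)=\int_0^z(\ell+r_+)^{-a}\dd r$, where $\ell\geqslant2$. For $|z-S|\leqslant1$ we have $|g''(z)|\leqslant a2^{a+1}g'(S)/\ell$. If the constant $\ell$ is large enough, \eqref{eq:taylor} and \eqref{eq:S} give
\[
L[g(S)]\geqslant g'(S)\big(\delta/4-2\chi_k\big).
\]
We always have $S\leqslant q_v+1-\bar q$, so $g'(S)\geqslant c\Psi(q_v)$. When $\chi_k=1$ we have $S\geqslant q_v-C$, so $g'(S)\leqslant C\Psi(q_v)$. Hence, for a large enough constant $A$,
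\[
L[Ag(S)]\geqslant3\Psi(q_v)-C\chi_k\Psi(q_v).
\]
By \eqref{eq:Y}, the function $Y_v-Ag(S)$ satisfies the required drift inequality. It is Lipschitz and at most $C\size q$.

Finally, $g$ is increasing, $g(z)=\ell^{-a}z$ for $z\leqslant0$, and $Ag(z)\leqslant z/2+C$ for $z\geqslant0$. Using $S\leqslant q_v+1-\bar q$ again,
\[
Y_v-Ag(S)\geqslant\frac{q_v}2+A\ell^{-a}(\bar q-q_v-1)_+-C\geqslant c(q_v+\bar q)-C.
\]
Adding a large constant to this function gives $\widehat Y_v$.
\end{pf}

\end{document}
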